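# Reversal of the Newton Direction near Saddle Points of Large Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way of globalizing Newton's method is to reverse the Newton direction whenever it points uphill. We ask whether this device frees the iterates from a nondegenerate saddle point. We assume that the Hessian matrix $A$ at the saddle point and its inverse are bounded independently of the dimension $n$, that the Newton equation is solved with sufficient accuracy, and that the starting point is close to the saddle point, in a direction of uniformly positive curvature. If the third derivatives are Gaussian, the outcome is decided by the sign of $\operatorname{tr}A^{-1}$. When this trace is negative and of order $n$, escape begins after one step; when it is positive and of order $n$, escape takes at least $2^{cn}$ iterations. Both statements hold with probability exponentially close to one. For exact Newton directions, we also find the limit law of the escape time in the transition region. If the positive eigenvalues of $A$ equal one, and the others are at most $-1$ and form a small fraction of the spectrum, then, with probability tending to one, the saddle point attracts an open set of starting points. Related results hold for every problem with a banded Hessian matrix, bounded index, and uniformly nondegenerate third derivatives, when exact directions and a random starting point are used.

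**Key Words.** Unconstrained minimization, truncated Newton methods, nonmonotone line search, saddle points, random tensors.

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in R^n,$$

where $f$ is smooth, with gradient $g$ and Hessian matrix $H$. When $H$ is indefinite, the Newton direction may point uphill, and the cheapest remedy is to search along its opposite. This device is used in the nonmonotone Newton methods of Grippo, Lampariello, and Lucidi (Refs. 1 and 2), and it has recently been advocated again by Shea and Schmidt (Ref. 3). It needs no factorization and no eigenvalue, so that it is especially attractive for large $n$.

The convergence theorems of Refs. 1 and 2 do not exclude saddle points. However, in Ref. 2 the reversal is credited with freeing the iterates from a saddle point of the four-dimensional Wood function. It is natural to ask which property of a saddle point makes the reversal succeed, and whether success is to be expected in the large dimensions for which the method was designed.

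Much is known about other algorithms. Gradient methods avoid strict saddle points from almost every starting point, under suitable stepsize rules (Refs. 4 and 5), although a specially constructed chain of saddle points can delay them for a time exponential in $n$ (Ref. 6). Newton-type methods have escape guarantees when the negative eigenvalues are changed in sign one by one (Refs. 7 and 8), or when the inner iteration is randomized (Ref. 9). These results do not apply to the reversal of the whole direction. It is easy to construct separable functions on which the reversal fails, but we know of no analysis of its typical behavior.

We show that the answer depends on the third derivatives. If these are isotropic Gaussian variables, the Hessian matrix $A$ at the saddle point is well conditioned, and the saddle point is approached from above, there is a sharp threshold at

$$\operatorname{tr}A^{-1}=0.$$

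Below the threshold, the second direction is already reversed. Above it, a single saddle point holds the iterates for an exponential time (Theorems 3.1 and 3.2). Thus, strengthening the negative curvature can prevent a fast escape. For instance, escape is exponentially slow if nine tenths of the eigenvalues equal $-10$ and the others equal $1$. If the eigenvalues are $\pm1$ and a small fraction of them is negative, the saddle point typically attracts an open set (Theorem 4.1). Slow escape also occurs for a deterministic class of banded problems (Theorem 5.1).

The proofs reduce the algorithm to a tensor power iteration with an indefinite metric. We follow this iteration for a number of steps proportional to $n$ by Gaussian conditioning, a technique due to Bolthausen (Ref. 10) and applied to the ordinary tensor power iteration by Wu and Zhou (Ref. 11). The attracting open set comes from the gap between the ground-state and threshold energies of the spherical three-spin model (Refs. 12 and 13).

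Section 2 defines the algorithm and describes its local behavior. Sections 3 and 4 deal with Gaussian third derivatives, and Section 5 with banded problems.

## 2. Reversed Newton Algorithm

We place the saddle point at the origin and write

$$f(x)=\tfrac12x^TAx+\tfrac13T[x,x,x]+R(x),\tag{1}$$

where $A$ is a symmetric matrix and $T$ is a symmetric trilinear form. We denote by $T[u,v]$ the vector $T[u,v,\cdot]$, by $T[u]$ the matrix $T[u,\cdot,\cdot]$, and by $\|T\|$ the maximum of $|T[u,v,w]|$ over unit vectors. Unless otherwise indicated, norms are Euclidean or spectral. The following assumption is in force throughout.

**Assumption A.** For some $L\ge1$, the eigenvalues of $A$ have moduli in $[1/L,L]$. The function $R$ is twice continuously differentiable, $R(0)=0$, $\nabla R(0)=0$, and $\|\nabla^2R(x)\|\le L\|x\|^2$ for $\|x\|\le1$.

**Reversed Newton Algorithm (RN)**

*Data.* $x_0\neq0$, $\kappa\ge0$, $\nu\ge0$, $\gamma\in(0,\tfrac12)$, $\sigma\in(0,1)$. Set $k=0$.

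*Step 1.* If $g_k=0$, stop. Otherwise, compute a vector $p_k$, as a Borel function of $(k,g_k,H_k)$, such that

$$\|H_kp_k+g_k\|\le\kappa\|g_k\|^2\tag{2}$$

whenever $H_k$ is nonsingular.

*Step 2.* If $g_k^Tp_k\ne0$ and $|g_k^Tp_k|\ge\nu\|g_k\|^2$, set $d_k=-\operatorname{sign}(g_k^Tp_k)\,p_k$. Otherwise, take a descent direction with $\|d_k\|\le L\|g_k\|$.

*Step 3.* Choose an integer $M(k)\in[0,k]$, and let $\alpha_k$ be the first of the numbers $1,\sigma,\sigma^2,\dots$ such that

$$f(x_k+\alpha_kd_k)\le\max_{0\le j\le M(k)}f(x_{k-j})+\gamma\alpha_kg_k^Td_k.$$

Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 1.

We call iteration $k$ a *Newton iteration* if $d_k=p_k$ and $\alpha_k=1$, and a *reversed iteration* if $d_k=-p_k$ and $\alpha_k=1$. We put $r=\|x_0\|$ and define the escape time

$$\tau=\min\{k:\|x_k\|>r\},$$

with $\tau=\infty$ if there is no such $k$.

**Remark 2.1.** Algorithm TNNL of Ref. 2, applied to $tf$ with $t>0$, acts as Algorithm RN applied to $f$ with $\kappa=t$ and $\nu$ proportional to $t$, for as long as it selects $d_k=\pm p_k$. Our results require $\kappa$ and $\nu$ to be small. They do not describe runs of TNNL in which a nearly vanishing curvature interrupts the conjugate gradient iteration.

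In Sections 2 to 4, the constants implied by $O(\cdot)$ depend only on $L$, unless otherwise stated. In particular, they do not depend on $n$ or $k$.

**Lemma 2.1.** Let $\|T\|\le L$ and $\theta>0$. There exists $\rho=\rho(L,\theta,\gamma)>0$ such that the following holds if $\kappa,\nu\le\rho$ and $0<\|x_k\|\le\rho$. We have $\|x_{k+1}\|=O(\|x_k\|)$ and

$$x_k+p_k=A^{-1}T[x_k,x_k]+O\big((\kappa+\|x_k\|)\|x_k\|^2\big).\tag{3}$$

Moreover:

(a) if $x_k^TAx_k\ge\theta\|x_k\|^2$, iteration $k$ is a Newton iteration;

(b) if $x_k^TAx_k\le-\theta\|x_k\|^2$, it is a reversed iteration, and $x_{k+1}=2x_k+O(\|x_k\|^2)$.

**Proof.** We omit the index $k$. By (1),

$$g=Ax+T[x,x]+O(\|x\|^3),\qquad H=A+2T[x]+O(\|x\|^2).$$

Hence $H^{-1}=A^{-1}+O(\|x\|)$, and (2) gives

$$H(x+p)=T[x,x]+O(\|x\|^3+\kappa\|x\|^2).$$

This proves (3). In particular, $p=-x+O(\|x\|^2)$. Therefore $\|d\|=O(\|x\|)$ in both cases of Step 2, which gives the bound on $\|x_{k+1}\|$. We also have

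$$g^Tp=-x^TAx+O(\|x\|^3),\qquad f(x)=\tfrac12x^TAx+O(\|x\|^3).$$

For small $\rho$, Step 2 thus selects $p$ in case (a) and $-p$ in case (b). Finally,

$$f(x+p)-f(x)-\gamma g^Tp=-(\tfrac12-\gamma)x^TAx+O(\|x\|^3),$$

$$f(x-p)-f(x)+\gamma g^Tp=(\tfrac32-\gamma)x^TAx+O(\|x\|^3).$$

The first quantity is negative in case (a), and the second is negative in case (b). Hence the unit stepsize is accepted, whatever the value of $M(k)$. □

A Newton iteration squares the distance to the saddle point, whereas a reversed iteration only doubles it. The next lemma records the consequence.

**Lemma 2.2.** Let $\|T\|\le L$ and $\theta>0$. There exists $\rho=\rho(L,\theta,\gamma)>0$ such that the following holds if $r,\kappa,\nu\le\rho$ and iterations $0,\dots,K-1$ are Newton iterations.

(a) We have $\|x_K\|\le 2^{1-2^K}r$ and $\tau\ge c(2^K-1)$, where $c>0$ depends only on $L$.

(b) If $x_K\ne0$ and $x_K^TAx_K\le-\theta\|x_K\|^2$, then iterations $K,\dots,\tau-1$ are reversed, and

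$$\tau=K+\log_2(r/\|x_K\|)+O(1),\qquad f(x_\tau)\le-\theta r^2/8.$$

**Proof.** By (3), $\|x_{k+1}\|\le C\|x_k\|^2$ for $k<K$, with $C=C(L)$. Taking $C\rho\le\frac12$, we obtain the bound on $\|x_K\|$. Each later iteration before $\tau$ multiplies the norm by at most a constant. This proves (a).

For (b), we apply Lemma 2.1 with $\theta/2$. Suppose that $K\le k<\tau$ and that $x_j^TAx_j\le-\frac\theta2\|x_j\|^2$ for $K\le j\le k$. These iterations are reversed, and each multiplies the norm by at least $3/2$. Hence

$$\sum_{j=K}^k\|x_j\|\le3r.$$

Iteration $j$ changes the normalized iterate by $O(\|x_j\|)$, so that the total change is $O(r)$. For small $\rho$, the assumed inequality therefore holds also for $j=k+1$. By induction, it holds up to $j=\tau$, and

$$\|x_j\|=2^{j-K}\|x_K\|e^{O(r)},\qquad K\le j\le\tau.$$

This gives the formula for $\tau$. The bound on $f(x_\tau)$ follows from (1). □

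## 3. Escape Time for Gaussian Third Derivatives

In this section and the next, $A$ and $R$ are deterministic, and

$$T=n^{-1/2}G,$$

where $G$ is a standard Gaussian element of the space of symmetric trilinear forms, equipped with the Frobenius inner product. For orthonormal $u,v,w$, the variables $G[u,u,u]$, $G[u,u,v]$, and $G[u,v,w]$ have variances $1$, $\frac13$, and $\frac16$. By the usual net argument (Ref. 14), $\|T\|$ is bounded by an absolute constant with probability at least $1-e^{-n}$. We take $L$ larger than this constant.

**Theorem 3.1.** For every $\theta>0$, there exist $\rho,c,C>0$, depending only on $L,\theta,\gamma$, with the following property. Let $r,\kappa,\nu\le\rho$, and let $x_0$ be a fixed point with $x_0^TAx_0\ge\theta r^2$. Then, with probability at least $1-Ce^{-cn}$:

(a) if $\operatorname{tr}A^{-1}\ge\theta n$, all iterations with $k\le cn$ are Newton iterations, and $\tau\ge2^{cn}$;

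(b) if $\operatorname{tr}A^{-1}\le-\theta n$, iterations $1,\dots,\tau-1$ are reversed, $\tau=\log_2(1/r)+O(1)$, and $f(x_\tau)\le-cr^2$.

By Lemma 2.2, in case (a) a termination test $\|g_k\|\le\varepsilon$ stops the algorithm at the saddle point, unless $\varepsilon$ is doubly exponentially small in $n$.

To prove the theorem, we study the normalized form of (3). Let $v_0$ be a fixed unit vector, and define unit vectors $v_k$ and numbers $N_k\ge0$ by

$$N_kv_{k+1}=A^{-1}T[v_k,v_k]+e_k,\tag{4}$$

with $v_{k+1}=v_0$ if $N_k=0$. Here, $e_k$ is any Borel function of the matrices $T[v_0],\dots,T[v_k]$.

We orthonormalize the sequence as follows. Given $w_0,\dots,w_{k-1}$, let $V_k$ be their span, let $P_k$ be the orthogonal projector onto $V_k$, and put $\Pi_k=I-P_k$. Let $w_k\in V_k^\perp$ be a unit vector, chosen measurably, with $\Pi_kv_k=c_kw_k$ and $c_k\ge0$. Let $\mathcal F_k$ be the $\sigma$-field generated by $T[w_0],\dots,T[w_{k-1}]$. We put

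$$t_k=T[w_k,w_k,w_k],\qquad \zeta_k=\Pi_{k+1}T[w_k,w_k],$$

$$\mu_k=T[v_k,v_k]-\Pi_kT[\Pi_kv_k,\Pi_kv_k].$$

Then $v_k$, $w_k$, and $\mu_k$ are $\mathcal F_k$-measurable, and

$$T[v_k,v_k]=c_k^2(\zeta_k+t_kw_k)+\mu_k,\qquad c_k^2=1-\|P_kv_k\|^2.\tag{5}$$

Conditionally on $\mathcal F_k$, the restriction of $G$ to $V_k^\perp$ is standard Gaussian. Indeed, suppose that this holds for some $k$. The restriction splits into four orthogonal, and hence independent, components, containing $w_k$ three, two, one, or zero times. The matrix $T[w_k]$ reveals exactly the first three, so that the claim holds for $k+1$.

The component of $T$ that contains $w_k$ twice is

$$S_k[a,b,d]=(w_k^Ta)(w_k^Tb)(\zeta_k^Td)+(w_k^Ta)(\zeta_k^Tb)(w_k^Td)+(\zeta_k^Ta)(w_k^Tb)(w_k^Td).\tag{6}$$

Put $T_k'=T-S_k$. It follows that, conditionally on $\mathcal F_k$,

$$t_k\sim N(0,1/n),\qquad \zeta_k\sim N\big(0,\Pi_{k+1}/(3n)\big),\qquad \zeta_k\text{ is independent of }T_k'.\tag{7}$$

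The difficulty is to show that the contribution $\mu_k$ of the past does not grow with $k$.

**Proposition 3.1.** There exists $\delta_0=\delta_0(L)>0$ with the following property. Let $n^{-1/2}\le\delta\le\delta_0$, and suppose that $\|e_k\|\le\delta$ for all $k$ whenever $\|T\|\le L$. Then, with probability $1-O(ne^{-\delta^2n})$, we have $\|T\|\le L$ and, for all $k\le\delta^2n$,

$$\|P_kv_k\|+\|\mu_k\|+|t_k|=O(\delta),\qquad 1/(2L)\le N_k\le L,\tag{8}$$

$$N_k^2\,v_{k+1}^TAv_{k+1}=\operatorname{tr}A^{-1}/(3n)+O(\delta).\tag{9}$$

**Proof.** Put

$$z_k=A^{-1}\zeta_k,\qquad u_k=A^{-1}\mu_k,\qquad U_k=V_{k+1}+A^{-1}V_{k+1}+\operatorname{span}\{u_k,A^{-1}u_k\}.$$

The subspace $U_k$ is $\mathcal F_k$-measurable and has dimension at most $6\delta^2n$.

We first show that, with the stated probability, $\|T\|\le L$ and the following estimates hold for all $k\le\delta^2n$ and all unit vectors $a,b\in U_k$:

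$$t_k=O(\delta),\qquad \|\zeta_k\|^2=\tfrac13+O(\delta),\qquad z_k^TAz_k=\operatorname{tr}A^{-1}/(3n)+O(\delta),\tag{10}$$

$$|a^Tz_k|+|T_k'[a,b,z_k]|+|T_k'[z_k,z_k,A^{-1}z_k]|=O(\delta),\tag{11}$$

$$|T_k'[a,z_k,z_k]|+|T_k'[a,z_k,A^{-1}z_k]|=O(\delta).\tag{12}$$

The bound on $t_k$ follows from (7). For the others, we condition on $\mathcal F_k$ and $T_k'$. Since $\|T_k'\|\le4\|T\|$, we may suppose that $\|T_k'\|\le4L$.

Each expression is a homogeneous polynomial of degree at most three in $\zeta_k$, with gradient $O(1)$ on the unit ball. Composing it with the projection onto that ball gives an $O(1)$-Lipschitz function. This changes its value only with probability exponentially small in $n$, and changes its mean by an exponentially small amount. By Gaussian concentration, the composed function deviates from its mean by more than $t$ with probability at most $2e^{-c'nt^2}$, where $c'=c'(L)>0$. We take $t$ to be a sufficiently large multiple of $\delta$, and use a $\frac14$-net of the unit sphere of $U_k$ with at most $9^{6\delta^2n}$ points. Then all deviations are $O(\delta)$, uniformly in $a$ and $b$, with probability $1-O(e^{-\delta^2n})$.

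It remains to examine the conditional means. Those in (10) have the indicated values, since $P_{k+1}$ has rank $O(\delta^2n)$. The forms in (11) are odd and have mean zero. Since $S_k[a]$ has rank at most two, the means of the forms in (12), on the event $\|T\|\le L$, are

$$\operatorname{tr}(T[a]A^{-i})/(3n)+O(\delta^2),\qquad i=2,3.$$

The first term is the scalar product of $a$ with a centered Gaussian vector whose covariance matrix has norm $O(n^{-2})$. With probability at least $1-e^{-n}$, this vector has norm $O(n^{-1/2})=O(\delta)$. A union bound over $k$ gives (10)–(12).

The rest of the proof is deterministic. Suppose that

$$\|P_jv_j\|\le\sqrt\delta,\qquad \|\mu_j\|\le\sqrt\delta,\qquad 0\le j\le k.\tag{13}$$

This is true for $k=0$, since $P_0=0$ and $\mu_0=0$. By (4), (5), and (10), for $j\le k$ and small $\delta_0$,

$$N_jv_{j+1}=z_j+u_j+O(\delta),\qquad \|u_j\|=O(\sqrt\delta),\qquad 1/(2L)\le N_j\le L.\tag{14}$$

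Together with (11), this gives

$$a^Tv_{j+1}=O(\sqrt\delta)\qquad\text{for unit }a\in U_j.\tag{15}$$

We now improve these bounds in five steps.

(i) *For $j\le k$, we have $v_j^Tv_{j+1}=O(\delta)$.* For $j=0$, this follows from (11) and (14), since $u_0=0$. For $j\ge1$, we have by (4)

$$N_jv_j^Tv_{j+1}=(T_{j-1}'+S_{j-1})[v_j,v_j,A^{-1}v_j]+O(\delta).$$

In the term with $T'_{j-1}$, we substitute for $v_j$ from (14). The terms containing $u_{j-1}$ at most once are $O(\delta)$ by (11) and (12), and the others are $O(\|u_{j-1}\|^2)=O(\delta)$. By (6), each term coming from $S_{j-1}$ contains two factors of the form $w_{j-1}^Tv_j$ or $(A^{-1}w_{j-1})^Tv_j$. It is therefore $O(\delta)$ by (15).

(ii) *For $j\le k$, we have $w_j^Tv_{j+1}=O(\delta)$.* Indeed,

$$c_jw_j^Tv_{j+1}=v_j^Tv_{j+1}-(P_jv_j)^Tv_{j+1},$$

and we apply (i), (13), and (15), noting that $c_j^2\ge1-\delta$.

(iii) *For $j\le k$ and unit $a\in U_j$, we have $T[a,v_{j+1},v_{j+1}]=O(\delta)$.* For the part $T_j'$, this follows from (14), (11), and (12). Each term of $S_j[a,v_{j+1},v_{j+1}]$ contains the factor estimated in (ii).

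(iv) *We have $\|P_{k+1}v_{k+1}\|=O(\delta)$.* The component along $w_k$ is estimated in (ii). If $k\ge1$ and $b\in V_k$ is a unit vector, then

$$N_kb^Tv_{k+1}=T[A^{-1}b,v_k,v_k]+O(\delta).$$

Since $A^{-1}b\in U_{k-1}$, the right-hand side is $O(\delta)$ by (iii).

(v) *We have $\|\mu_{k+1}\|=O(\delta)$.* By definition,

$$\mu_{k+1}=P_{k+1}T[v_{k+1},v_{k+1}]+O(\|P_{k+1}v_{k+1}\|).$$

Since $V_{k+1}\subset U_k$, the claim follows from (iii) and (iv).

The constants in (iv) and (v) were obtained from (10)–(13) alone, and so do not depend on $k$. For small $\delta_0$, condition (13) therefore holds with $k+1$ in place of $k$. This proves (8) by induction. Finally, (8) and (14) give $N_kv_{k+1}=z_k+O(\delta)$, and (9) follows from (10). □

**Proof of Theorem 3.1.** Fix $\delta=\delta(L,\theta)\le\delta_0$ so that the error in (9) is at most $\theta/6$. By increasing $C$, we may suppose that $n$ is large.

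Let $\{\tilde x_k\}$ be the sequence obtained from $x_0$ by always adding the vector computed at Step 1, with no reversal and no line search. The gradient and Hessian matrix at $\tilde x_k$ depend on $T$ only through $\tilde x_k$ and $T[\tilde x_k]$. Hence

$$v_k=\tilde x_k/\|\tilde x_k\|,\qquad N_k=\|\tilde x_{k+1}\|/\|\tilde x_k\|^2$$

satisfy a recursion of the form (4). Should an iterate vanish, we continue that recursion with $e_k=0$. If $\|T\|\le L$ and $\rho$ is small, then (3) gives $\|\tilde x_k\|\le r$ and $\|e_k\|\le\delta$ for all $k$. Thus, Proposition 3.1 applies.

Put $\theta'=\theta/(6L^2)$. In case (a), relations (8) and (9), together with the assumption on $x_0$, give $v_k^TAv_k\ge\theta'$ for $0\le k\le\delta^2n$. By Lemma 2.1 and induction, the corresponding iterations of Algorithm RN are Newton iterations, with $x_k=\tilde x_k$. The assertion follows from Lemma 2.2(a).

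In case (b), iteration $0$ is a Newton iteration, $\|x_1\|=N_0r^2$, and $v_1^TAv_1\le-\theta'$. The assertion follows from Lemma 2.2(b). □

The transition between the two cases takes place when $\operatorname{tr}A^{-1}$ is of order $\sqrt n$. We denote by $\Phi$ the standard normal distribution function.

**Theorem 3.2.** Let $\kappa=\nu=0$. Consider a sequence of problems with $n\to\infty$ and $L$ fixed, such that

$$\frac{\operatorname{tr}A^{-1}}{(2\operatorname{tr}A^{-2})^{1/2}}\to s\in(-\infty,\infty).$$

For each $n$, let $x_0=rv_0$, where $v_0$ is a fixed unit vector with $v_0^TAv_0>0$. Then, for every integer $j\ge1$,

$$\lim_{n\to\infty}\Pr\left[\lim_{r\to0}\frac{\tau}{\log_2(1/r)}=2^j-1\right]=\Phi(s)^{j-1}\big(1-\Phi(s)\big).\tag{16}$$

**Proof.** Consider (4) with $e_k=0$, and apply Proposition 3.1 with $\delta=n^{-2/5}$. Fix $k$, and put

$$y_k=T[v_k,v_k],\qquad \mu_k'=\mu_k+c_k^2t_kw_k.$$

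By (5), $y_k=c_k^2\zeta_k+\mu_k'$. With probability tending to one, $\|\mu_k'\|^2$ and $1-c_k^2$ are $O(n^{-4/5})$. By (7), conditionally on $\mathcal F_k$ and $t_k$, the variable $\zeta_k^TA^{-1}\mu_k'$ is centered Gaussian, with standard deviation $O(\|\mu_k'\|n^{-1/2})$. Hence

$$\sqrt n\,\big(y_k^TA^{-1}y_k-\zeta_k^TA^{-1}\zeta_k\big)\to0\qquad\text{in probability.}$$

Conditionally on $\mathcal F_k$, the variable $3n\zeta_k^TA^{-1}\zeta_k$ is a linear combination, with bounded coefficients, of squares of independent standard Gaussian variables. Its mean is $\operatorname{tr}A^{-1}+O(k+1)$. Its variance is $2\operatorname{tr}A^{-2}+O(k+1)$, which is of order $n$. The central limit theorem therefore applies, uniformly in the conditioning. Since $\zeta_0,\dots,\zeta_{k-1}$ are $\mathcal F_k$-measurable, the variables

$$3n\,y_k^TA^{-1}y_k/(2\operatorname{tr}A^{-2})^{1/2},\qquad k=0,\dots,j-1,$$

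converge jointly to independent $N(s,1)$ variables.

Let $\mathcal E_j$ be the event that the last of these variables is negative and the others are positive. Its probability tends to the right-hand side of (16). On $\mathcal E_j$, we have $N_k>0$ and $v_k^TAv_k>0$ for $k<j$, while $v_j^TAv_j<0$.

Fix $n$ and a realization of $T$ in $\mathcal E_j$, and let $r\to0$. We use Lemmas 2.1 and 2.2 with constants depending on this realization. By (3) and induction, the first $j$ iterations are Newton iterations, and $x_k/r^{2^k}$ tends to a positive multiple of $v_k$ for $k\le j$. By Lemma 2.2(b), $\tau/\log_2(1/r)\to2^j-1$.

Thus, the event in (16) contains $\mathcal E_j$. The events in (16) are disjoint for distinct $j$, and the right-hand sides sum to one. This proves (16). □

The limit law has a finite mean if and only if $s<0$. For $s=0$, it is a translate of the law of the St. Petersburg game.

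## 4. Convergence to the Saddle Point

Theorem 3.1 leaves open whether the iterates ever escape. We now show that, for a class of saddle points of small index, an open set of them typically does not.

**Theorem 4.1.** There exist $\chi,\omega,\rho>0$, depending only on $L$ and $\gamma$, with the following property. Suppose that $A$ has $q$ eigenvalues in $[-L,-1]$, where $1\le q\le\chi n$, and that its other eigenvalues equal $1$. Let $\kappa,\nu\le\rho$. Then, with probability tending to one as $n\to\infty$, there is a unit vector $v$ such that, for every $x_0$ in the open set

$$\mathcal C=\{t(v+u):\ 0<t<\rho/2,\ u\perp v,\ \|u\|<\omega\},$$

all iterations are Newton iterations and $\{x_k\}$ converges Q-quadratically to the saddle point.

We need a result on random cubic forms. Put $E_\infty=4/\sqrt6$ and, for $E\ge E_\infty$,

$$\Theta(E)=\frac{1+\log2-E^2}{2}+\Omega\big(E\sqrt{3/2}\big),\qquad \Omega(x)=\frac1{2\pi}\int_{-2}^2\log|x-t|\,\sqrt{4-t^2}\,dt.$$

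We have $\Theta(E_\infty)=\frac12\log2-\frac13>0$, and $\Theta$ has a unique zero $E_0>E_\infty$. Numerically, $E_\infty\approx1.633$ and $E_0\approx1.657$. For a standard Gaussian symmetric form $G$ on $R^m$,

$$m^{-1/2}\max_{\|v\|=1}G[v,v,v]\to E_0\qquad\text{in probability, as }m\to\infty.\tag{17}$$

The upper bound in (17) is due to Auffinger, Ben Arous, and Černý (Ref. 12); the lower bound follows from Subag's second-moment theorem (Ref. 13). The next lemma is a variant of the first-moment computation of Ref. 12.

Let $X$ be the positive eigenspace of $A$, and let $m=n-q\ge n/2$. For a unit vector $v\in X$, let $W_v$ be the compression of $T[v]$ to the orthogonal complement of $v$ in the whole space $R^n$.

**Lemma 4.1.** Let $v$ maximize $T[v,v,v]$ on the unit sphere of $X$. For every $\eta>0$, with probability tending to one,

$$\|W_v\|\le(2+\eta)/\sqrt6.\tag{18}$$

**Proof.** Let $h(v)=G[v,v,v]$ on the unit sphere of $X$. At a fixed point $v$, the value $h$, the spherical gradient of $h$, and the matrix $W_v$ are independent. The value is $N(0,1)$, and the gradient is $N(0,3I_{m-1})$. The matrix $\sqrt6\,W_v$ belongs to the Gaussian orthogonal ensemble of order $n-1$, with off-diagonal variance $1/n$. Hence (18) fails with probability at most $2e^{-n\eta^2/4}$ (Ref. 15).

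If $h(v)=E\sqrt m$, the spherical Hessian of $h$ is

$$\sqrt{6m}\,(Y-xI),\qquad x=E\sqrt{3/2},$$

where $Y$ is a multiple of a compression of $W_v$, and belongs to the Gaussian orthogonal ensemble of order $m-1$ with off-diagonal variance $1/m$.

Uniformly for $x$ in a compact subset of $(2,\infty)$, we have

$$\mathbb E\det(Y-xI)^2\le\exp\big(2m\Omega(x)+o(m)\big).\tag{19}$$

Indeed, let $\varphi(t)=\log\max\{|x-t|,x-2\}$. The squared determinant is at most $\exp(2\operatorname{tr}\varphi(Y))$. The variable $\operatorname{tr}\varphi(Y)$ is a Lipschitz function of the underlying standard Gaussian variables, with a constant independent of $m$. By the semicircle law, its mean is $m\Omega(x)+o(m)$. Gaussian concentration then gives (19).

Let $Z$ be the number of critical points of $h$ at which $|h/\sqrt m-E_0|<\varepsilon$ and (18) fails. By the Kac–Rice formula (Ref. 16),

$$\mathbb EZ=|S^{m-1}|\,(6\pi)^{-(m-1)/2}(6m)^{(m-1)/2}\ \mathbb E\big[\,|\det(Y-xI)|\,\mathbf 1\big],$$

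where $\mathbf 1$ is the indicator of these two conditions at a fixed point. The factor in front of the expectation is $(2e)^{m/2}e^{o(m)}$. We condition on $h$, apply the Cauchy–Schwarz inequality with (19), and integrate against the density of $h$. This gives

$$\mathbb EZ\le\exp\Big(m\max_{|E-E_0|\le\varepsilon}\Theta(E)-n\eta^2/8+o(n)\Big).$$

Since $\Theta(E_0)=0$, the right-hand side tends to zero for small $\varepsilon$. By (17), with probability tending to one, the maximizer is a critical point whose value lies in the specified range. It therefore satisfies (18). □

**Proof of Theorem 4.1.** Let $v$ be as in Lemma 4.1, and put $\lambda=T[v,v,v]$ and $\Delta=E_0-E_\infty$. By (17) and (18), if $\chi$ and $\eta$ are small, then with probability tending to one

$$\|T\|\le L,\qquad \lambda\ge E_0-\Delta/4,\qquad 2\|W_v\|\le E_\infty+\Delta/4\le\lambda-\Delta/2.\tag{20}$$

Since $v$ is a critical point on the sphere of $X$, we have $T[v,v]=\lambda v+y$ with $y\in X^\perp$. The vector $v$ depends only on the restriction of $T$ to $X$, so that $y\sim N(0,I_q/(3n))$. Hence $\|y\|^2\le\chi$ with probability tending to one. We shall choose $\omega$ small, then $\chi\le\omega^4$, and then $\rho\le\omega^2$ small.

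Let $x=t(v+u)\in\mathcal C$. Since $Av=v$, we have

$$x^TAx\ge t^2(1-L\omega^2)\ge\|x\|^2/2.$$

By Lemma 2.1, the iteration from $x$ is a Newton iteration, and the new point is

$$x^+=t^2\big(\lambda v+2A^{-1}T[v,u]+O(\omega^2)\big).$$

Now $T[v,u]=W_vu+(y^Tu)v$. Moreover, $A^{-1}$ preserves $v^\perp$ and has norm one. By (20), it follows that $x^+=t^2(\lambda'v+u')$, where $u'\perp v$ and

$$\lambda'=\lambda+O(\omega^2),\qquad \|u'\|\le(\lambda-\Delta/2)\omega+O(\omega^2).$$

For small $\omega$, we have $\lambda'>0$ and $\|u'\|<\lambda'\omega$. For small $\rho$, we also have $t^2\lambda'\le t/2$. Thus, $x^+\in\mathcal C$ and $\|x^+\|=O(\|x\|^2)$. The assertion follows by induction. □

**Remark 4.1.** For $\kappa=\nu=0$, Newton iterations and reversed iterations are invariant under linear changes of variables. The case $A=\operatorname{diag}(\pm1)$ therefore describes any nondegenerate saddle point, provided that distances and the isotropy of $T$ refer to the metric $(A^2)^{1/2}$. In this model, the threshold of Theorem 3.1 is at index $n/2$.

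## 5. Problems with a Banded Hessian Matrix

Large problems are often sparse, and their third derivatives are then far from isotropic. In this section, $f$ is deterministic and only the starting point is random.

**Assumption B.** We have $\|T\|\le L$, and $H(x)_{ij}=0$ for all $x$ whenever $|i-j|>b$. Moreover, for $\|x\|\le1$,

$$\|\nabla^2R(x)\|\le L\|x\|_\infty^2,\qquad \|T[x,x]\|_\infty\ge\|x\|_\infty^2/L.$$

For example, Assumption B holds for the sum of a banded quadratic function and $\sum_i\phi_i(x_i)$, if the fourth derivatives of the $\phi_i$ are uniformly bounded on $[-1,1]$ and the numbers $|\phi_i'''(0)|$ are bounded above and away from zero.

**Theorem 5.1.** Let Assumptions A and B hold, and let $A$ have $q\ge1$ negative eigenvalues. There exist $\rho,c>0$, depending only on $L,b,q,\gamma$, with the following property. Let $\kappa=0$ and $r,\nu\le\rho$, and let $x_0$ be uniformly distributed on the sphere of radius $r$. Then, with probability tending to one as $n\to\infty$ with $L,b,q,\gamma$ fixed:

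(a) $\tau\ge2^{n^c}$;

(b) if $H(x)$ is block-diagonal, with fixed blocks of order at most $b+1$, then $\{x_k\}$ converges Q-quadratically to the saddle point.

**Proof.** Constants in this proof depend only on $L$ and $b$. Let $P$ be the projector onto the negative eigenspace of $A$. We have

$$A^{-1}=A(A^2)^{-1},\qquad 2P=I-A(A^2)^{-1/2}.$$

We expand these expressions in powers of the banded matrix $I-A^2/L^2$, whose norm is at most $1-L^{-4}$. As in Ref. 17, this gives

$$|(A^{-1})_{ij}|+|P_{ij}|\le Ce^{-\beta|i-j|},\qquad \beta>0.\tag{21}$$

For $\mu>0$, let $D=\{i:P_{ii}>\mu\}$. Since $\operatorname{tr}P=q$, the set $D$ has at most $q/\mu$ elements. For $i,j\notin D$, we have $|P_{ij}|\le\mu$, and hence $|P_{ij}|\le(C\mu)^{1/2}e^{-\beta|i-j|/2}$. Therefore, $\|Py\|=O(\mu^{1/4})\|y\|$ for every $y$ vanishing on $D$.

Suppose that

$$|x_i|\le\varepsilon\|x\|_\infty\tag{22}$$

for all $i\in D$. Then

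$$\|Px\|\le\big(O(\mu^{1/4})+\varepsilon\sqrt{q/\mu}\big)\|x\|\le\|x\|/(2L),$$

provided that we fix $\mu$ small and then take $\varepsilon$ small. It follows that $x^TAx\ge\|x\|^2/(2L)$. By Lemma 2.1, if $0<\|x\|\le\rho$, the iteration from $x$ is a Newton iteration.

By (21), $A^{-1}$ is bounded in the maximum norm. Under Assumption B, the proof of (3) can thus be repeated in that norm. The new point satisfies

$$\|x^+-A^{-1}T[x,x]\|_\infty=O(\|x\|_\infty^3),\qquad \|x^+\|_\infty\ge c_1\|x\|_\infty^2,$$

where $c_1>0$ and the second inequality uses the lower bound in Assumption B.

By symmetry of $T$, the $j$th component of $T[x,x]$ involves only variables with indices within distance $b$ of $j$. Suppose that (22) holds at all indices within distance $J\ge\ell+b$ of $D$. By (21), for $i$ within distance $J-\ell-b$ of $D$,

$$|x_i^+|\le C'(\varepsilon^2+e^{-\beta\ell}+\rho)\|x^+\|_\infty.\tag{23}$$

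We choose $\varepsilon$, then $\ell$, and then $\rho$, so that the factor on the right is at most $\varepsilon$. Thus, the radius of the neighborhood of $D$ on which (22) holds decreases by at most $\ell+b$ at each iteration.

The vector $x_0$ is proportional to a standard Gaussian vector $\xi$. With probability tending to one, $\|\xi\|_\infty\ge\sqrt{\log n}$. On the other hand,

$$\Pr\big[|\xi_i|>\varepsilon\sqrt{\log n}\,\big]\le2n^{-\varepsilon^2/2}.$$

Take $J=n^{\varepsilon^2/4}$. At most $(2J+1)q/\mu$ indices lie within distance $J$ of $D$. With probability tending to one, $x_0$ therefore satisfies (22) at all of them. In that event, the first $\lfloor J/(\ell+b)\rfloor$ iterations are Newton iterations, and (a) follows from Lemma 2.2(a).

In case (b), let $D'$ be the union of the blocks that meet $D$. The components of $A^{-1}T[x,x]$ in $D'$ depend only on the variables in $D'$. Hence, if (22) holds on $D'$, then so does (23). Condition (22) on $D'$ is therefore preserved for all $k$, every iteration is a Newton iteration, and (b) follows from (3). □

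## 6. Conclusions

The results suggest the following indications.

(i) For well-conditioned saddle points with Gaussian third derivatives, the success of the reversal is decided by $\operatorname{tr}A^{-1}$. A Newton iteration leaves an error that is largest along the eigenvalues of smallest modulus, and the sign test at Step 2 measures curvature only along this error. At the saddle point of the Wood function considered in Ref. 2, the eigenvalues are approximately $-0.12$, $31$, $860$, and $950$, so that the negative one dominates the trace. This agrees with the behavior reported there, although our theorems do not cover that four-dimensional example.

(ii) Under the assumptions of Theorems 3.1(a), 4.1, and 5.1, the reversal does not protect a large-scale method from saddle points. The memory of the line search makes no difference, since the steps that lead toward the saddle point already satisfy the monotone Armijo condition. In these cases, protection requires a further device, such as those of Refs. 7–9.

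(iii) The bound $2^{cn}$ is only a lower bound. Our proof follows the iteration for $cn$ steps, whereas in case (a) of Theorem 3.1 each of those steps is reversed with exponentially small probability. We conjecture that the typical escape time is at least doubly exponential in $n$. It also remains open whether Theorem 4.1 extends to general positive spectra, and what the largest admissible fraction $\chi$ is.

## References

1. GRIPPO, L., LAMPARIELLO, F., and LUCIDI, S., *A Nonmonotone Line Search Technique for Newton's Method*, SIAM Journal on Numerical Analysis, Vol. 23, pp. 707–716, 1986.
2. GRIPPO, L., LAMPARIELLO, F., and LUCIDI, S., *A Truncated Newton Method with Nonmonotone Line Search for Unconstrained Optimization*, Journal of Optimization Theory and Applications, Vol. 60, pp. 401–419, 1989.
3. SHEA, B., and SCHMIDT, M., *Don't Be So Positive: Negative Step Sizes in Second-Order Methods*, arXiv:2411.11224, 2024.
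4. LEE, J. D., SIMCHOWITZ, M., JORDAN, M. I., and RECHT, B., *Gradient Descent Only Converges to Minimizers*, Proceedings of the 29th Conference on Learning Theory, pp. 1246–1257, 2016.
5. MUSAT, A. A., and BOUMAL, N., *Gradient Descent Avoids Strict Saddles with a Simple Line-Search Method Too*, arXiv:2507.13804, 2025.
6. DU, S. S., JIN, C., LEE, J. D., JORDAN, M. I., PÓCZOS, B., and SINGH, A., *Gradient Descent Can Take Exponential Time to Escape Saddle Points*, Advances in Neural Information Processing Systems, Vol. 30, 2017.
7. PATERNAIN, S., MOKHTARI, A., and RIBEIRO, A., *A Newton-Based Method for Nonconvex Optimization with Fast Evasion of Saddle Points*, SIAM Journal on Optimization, Vol. 29, pp. 343–368, 2019.
8. TRUONG, T. T., TO, T. D., NGUYEN, T. H., NGUYEN, T. H., NGUYEN, H. P., and HELMY, M., *A Fast and Simple Modification of Newton's Method Helping to Avoid Saddle Points*, arXiv:2006.01512, 2020.
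9. DRAGOMIR, R. A., JIANG, X., SUN, B., and BOUMAL, N., *A Practical Randomized Trust-Region Method to Escape Saddle Points in High Dimension*, arXiv:2603.15494, 2026.
10. BOLTHAUSEN, E., *An Iterative Construction of Solutions of the TAP Equations for the Sherrington–Kirkpatrick Model*, Communications in Mathematical Physics, Vol. 325, pp. 333–366, 2014.
11. WU, Y., and ZHOU, K., *Sharp Analysis of Power Iteration for Tensor PCA*, Journal of Machine Learning Research, Vol. 25, 2024.
12. AUFFINGER, A., BEN AROUS, G., and ČERNÝ, J., *Random Matrices and Complexity of Spin Glasses*, Communications on Pure and Applied Mathematics, Vol. 66, pp. 165–201, 2013.
13. SUBAG, E., *The Complexity of Spherical p-Spin Models: A Second Moment Approach*, Annals of Probability, Vol. 45, pp. 3385–3450, 2017.
14. VERSHYNIN, R., *High-Dimensional Probability*, Cambridge University Press, Cambridge, England, 2018.
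15. DAVIDSON, K. R., and SZAREK, S. J., *Local Operator Theory, Random Matrices and Banach Spaces*, Handbook of the Geometry of Banach Spaces, Vol. 1, North-Holland, Amsterdam, Holland, pp. 317–366, 2001.
16. ADLER, R. J., and TAYLOR, J. E., *Random Fields and Geometry*, Springer, New York, New York, 2007.
17. DEMKO, S., MOSS, W. F., and SMITH, P. W., *Decay Rates for Inverses of Band Matrices*, Mathematics of Computation, Vol. 43, pp. 491–499, 1984.
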